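\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}

\title{On the Exact Worst Case Rate of Relaxed Gradient Descent Methods for Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst case linear rate of every Relaxed $\ell$-Minimal Gradient Descent method on strongly convex quadratics. For condition number $\kappa$ and any fixed relaxation parameter $\omega\in(0,2)$, the rate is $\max\{(\kappa-1)^2/(\kappa+1)^2,(1-\omega)^2\}$, and it holds non-asymptotically with explicit, dimension-free constants. Thus relaxation leaves the Kantorovich rate unchanged unless $\omega$ is within $2/(\kappa+1)$ of $0$ or $2$. For ill-conditioned problems, the factor $\kappa^{2\ell}$ in the function value bound of MacDonald, Murray and Tappenden is replaced by a factor that tends to $1$. The corresponding term in the iteration complexity falls from order $\ell\kappa\ln\kappa$ to order $\ell\ln\kappa$, and the leading constant of this delay is found for every $\omega$. A question of those authors about a two step Kantorovich bound is answered in the negative.
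\end{abstract}

\paragraph{Keywords.} Steepest descent; minimal gradient method; relaxation; worst case rate; iteration complexity; quadratic optimization.

\section{Introduction}

This work concerns the worst case behaviour of gradient methods applied to
\begin{equation}\label{f}
\min_{x\in\R^n} f(x),\quad\text{where}\quad f(x)=\tfrac12x^TAx-x^Tb,
\end{equation}
with $A$ symmetric and positive definite. The minimizer is $x^*=A^{-1}b$, the optimal value is $f^*$, and the gradient at an iterate $x_k$ is $g_k=Ax_k-b$.

Cauchy's Steepest Descent (SD) method \cite{Cauchy} minimizes $f$ along $-g_k$, while the Minimal Gradient (MG) method \cite{KK} minimizes $\|\nabla f\|_2$ along the same line. Kantorovich \cite{Kantorovich} proved that a step of SD multiplies $f-f^*$ by at most $(\kappa-1)^2/(\kappa+1)^2$, where $\kappa$ is the condition number of $A$. Akaike \cite{Akaike} explained the zig-zagging of SD by viewing the normalized gradient as a probability distribution on the spectrum. Pronzato, Wynn and Zhigljavsky \cite{PWZ06} extended this theory to a class that contains both methods.

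A simple remedy for zig-zagging is to multiply each step by a relaxation parameter $\omega\in(0,2)$, chosen randomly \cite{RS} or held fixed. The dynamics for fixed $\omega$ are studied in \cite[Chapter~7]{PWZ00} and \cite{HPWZ08,HPWZ09,DA}. The limiting behaviour is regular when $\omega$ is very small or exceeds $1$. In between, which is where the values used in practice lie, the step sizes can be chaotic.

MacDonald, Murray and Tappenden \cite{MMT} gave non-asymptotic bounds for all $\omega\in(0,2)$ and for a family of methods indexed by a parameter $\ell$. These bounds are also the ones used in the recent work of Chehab et al.\ \cite{CKRS} on eigenvector-based acceleration. They contain two penalties: the rate deteriorates as soon as $\omega\neq1$, and the function value bound with the better rate carries a factor $\kappa^{2\ell}$. The goal here is to find out how much of each penalty is real.

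\subsection{Notation and Preliminaries}

\begin{assumption}\label{A1}
The matrix $A$ is symmetric, with eigenvalues $0<\lambda_n\le\dots\le\lambda_1$ and $\kappa:=\lambda_1/\lambda_n>1$.
\end{assumption}

For positive definite $H$, let $\|z\|_H^2=z^THz$. Coordinates, such as the $i$th coordinate $g_{k,i}$ of $g_k$, always refer to an orthonormal eigenbasis $e_1,\dots,e_n$ of $A$. Write
\begin{equation}\label{F}
F_k:=2(f(x_k)-f^*)=\|g_k\|_{A^{-1}}^2=\sum_i g_{k,i}^2/\lambda_i,
\end{equation}
and
\[
\rho:=\frac{\kappa-1}{\kappa+1},\qquad \sigma:=|1-\omega|,\qquad r:=\max\{\rho,\sigma\},\qquad \beta:=\omega(2-\omega)\in(0,1].
\]
The iterates of the methods below do not change when $f$ is multiplied by a positive constant. Except in Section~\ref{sec:counter}, it is therefore assumed that $\lambda_1+\lambda_n=2$, so that
\[
m:=\lambda_n=1-\rho=\frac{2}{\kappa+1},\qquad M:=\lambda_1=1+\rho.
\]
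Note that $\sigma<\rho$ if and only if $m<\omega<M$, and that
\begin{equation}\label{logrho}
m\le 2/\kappa\le\ln(1/\rho)\le m/\rho.
\end{equation}

\subsection{Outline}

Section~\ref{sec:family} recalls the methods and the existing bounds, and lists the contributions. Section~\ref{sec:conv} contains the upper bounds, the examples showing that they are sharp, and the resulting iteration complexity. Appendix~\ref{app:compare} relates the results to earlier work, and Appendix~\ref{app:lemmas} proves two technical lemmas.

\section{A family of relaxed gradient descent methods}\label{sec:family}

\begin{definition}[Relaxed $\ell$-Minimal Gradient Descent ($\ell$-MGD) methods \cite{MMT}]\label{def}
Fix $\ell\in\R$ and $\omega\in(0,2)$. Starting from $x_0\in\R^n$, set
\[
y_k=A^\ell g_k,\qquad t_k=\omega\,\frac{y_k^Ty_k}{y_k^TAy_k},\qquad x_{k+1}=x_k-t_kg_k .
\]
\end{definition}

Relaxed SD is the case $\ell=0$ and relaxed MG is the case $\ell=1/2$. In \cite{MMT}, $2\ell$ is a nonnegative integer, but integrality is not needed here. If a gradient vanishes then the method stays at $x^*$ and the upper bounds below are trivial, so gradients are taken to be nonzero in the proofs. The definition gives
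\begin{equation}\label{mean}
y_{k+1,i}=(1-t_k\lambda_i)y_{k,i},\qquad \sum_i(t_k\lambda_i-\omega)y_{k,i}^2=0,\qquad t_k\in J:=[\omega/M,\omega/m].
\end{equation}

Theorems~8 and~10 of \cite{MMT} state that, for $\ell\in\{0,\frac12,1,\dots\}$,
\begin{gather}
\|g_k\|_{A^{2\ell-1}}^2\le c(\omega)^k\|g_0\|_{A^{2\ell-1}}^2,\qquad\text{where}\quad c(\omega):=1-(1-\sigma^2)(1-\rho^2),\label{old1}\\
F_k\le(1-\beta/\kappa)^kF_0\qquad\text{and}\qquad F_k\le\kappa^{2\ell}c(\omega)^kF_0.\label{old2}
\end{gather}
The bound \eqref{old1} is attained when $k=1$, so a better rate cannot come from a one step estimate in this norm.

\subsection{Contributions}

\begin{enumerate}
\item \emph{The exact rate.} For all $\ell$, $\omega$ and $\kappa$, the worst case rate is $r^2$ (Theorem~\ref{thm:norm}). While $1-c(\omega)$ is the product of $1-\rho^2$ and $1-\sigma^2$, the true gap $1-r^2$ is their minimum.
\item \emph{Function values.} Both bounds in \eqref{old2} are improved (Theorem~\ref{thm:main}). For large $\kappa$, every method with $\ell\ge0$ follows the Kantorovich rate after a delay of $O(1+\ell\ln\kappa)$ iterations. The leading constant of the delay is determined (Theorem~\ref{thm:sharp}).
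\item \emph{The two step question.} It is asked in \cite{MMT} whether the function values obey the Kantorovich bound over two steps. They need not, for any $\ell>0$, and the same holds for any fixed number of steps (Section~\ref{sec:counter} and Theorem~\ref{thm:sharp}).
\item \emph{Iteration complexity.} For large $\kappa$, the worst case number of iterations is determined up to an additive term that is logarithmic in $\kappa$ and independent of the tolerance (Theorem~\ref{thm:complexity}).
\end{enumerate}

\section{Convergence Properties}\label{sec:conv}

The analysis uses norms induced by the inverse of an affine function of $A$, in place of powers of $A$. For $\eta>0$, let $L_\eta$ be the affine function with $L_\eta(m)=1$ and $L_\eta(M)=\eta$, and put
\[
V_k^\eta:=y_k^TL_\eta(A)^{-1}y_k=\sum_i y_{k,i}^2/L_\eta(\lambda_i).
\]
One choice of $\eta$ gives the exact rate, and another gives the exact delay.

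\subsection{Convergence in the $A^{2\ell-1}$-norm}

The first lemma shows that, in these norms, only gradients with one or two nonzero coordinates need to be examined. For $t\in J$ let $u=tM-\omega\ge0$ and $v=\omega-tm\ge0$, and define
\[
P(t):=\eta u(1-tm)^2+v(1-tM)^2,\qquad S(t):=\eta u+v>0.
\]
Since $(1-t\lambda)^2-\rho^2=(t\lambda-m)(t\lambda-M)$ and $(1-t\lambda)^2-\sigma^2=(t\lambda-\omega)(t\lambda+\omega-2)$,
\begin{align}
P-\rho^2S&=(t-1)\big[Mv(tM-m)-\eta mu(M-tm)\big],\label{idrho}\\
P-\sigma^2S&=uv\big[(tM+\omega-2)-\eta(tm+\omega-2)\big].\label{idsigma}
\end{align}

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{A1} hold and let the iterates be given by Definition~\ref{def}. For all $\eta>0$ and $k\ge0$,
\[
V_{k+1}^\eta\le\max\{\sigma^2,\,P(t_k)/S(t_k)\}\;V_k^\eta .
\]
\end{lemma}
\begin{proof}
Write $t=t_k$, let $R$ be the maximum in the statement, and put
\[
\psi(\lambda)=\frac{(1-t\lambda)^2-R}{L_\eta(\lambda)},\qquad \pi_i=\frac{y_{k,i}^2}{\|y_k\|_2^2}.
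\]
The claim is that $\sum_i\pi_i\psi(\lambda_i)\le0$, and \eqref{mean} says that $\sum_i\pi_i\lambda_i=\omega/t$.

If $\eta=1$ then $\psi$ is convex. Otherwise, polynomial division expresses $\psi$ as an affine function plus a constant multiple of the convex function $1/L_\eta$. Hence $\psi$ is either convex or concave on the whole of $[m,M]$. If it is concave, Jensen's inequality gives
\[
\sum_i\pi_i\psi(\lambda_i)\le\psi(\omega/t)=\frac{\sigma^2-R}{L_\eta(\omega/t)}\le0.
\]
If it is convex then it lies below its chord over $[m,M]$, and evaluating the chord at $\omega/t$ gives
\[
\sum_i\pi_i\psi(\lambda_i)\le\frac{u\psi(m)+v\psi(M)}{u+v}=\frac{P(t)-RS(t)}{\eta(u+v)}\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:norm}
Let Assumption~\ref{A1} hold, fix $\ell\in\R$ and $\omega\in(0,2)$, and let the iterates be given by Definition~\ref{def}. Then, for all $x_0$ and $k\ge0$,
\begin{equation}\label{normbound}
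\|g_k\|_{A^{2\ell-1}}^2\le C_k\,r^{2k}\,\|g_0\|_{A^{2\ell-1}}^2,\qquad
C_k:=\min\left\{\frac{\rho+\sigma}{|\rho-\sigma|},\;e(4k+1)\right\},
\end{equation}
where the fraction is $+\infty$ if $\rho=\sigma$. Conversely, for every such $A$ there is an $x_0\ne x^*$ for which
\begin{equation}\label{attained}
|g_{k,i}|=r^k|g_{0,i}|\qquad\text{for all $i$ and $k$.}
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $\rho\neq\sigma$. We choose $\eta$ so that $P\le r^2S$ on $J$.

\emph{Case $m<\omega<M$.} Here $r=\rho$. Let $p=\omega-m$, $q=M-\omega$ and $\eta=\kappa p/q$. The bracket in \eqref{idrho} equals
\[
\frac Mq\big[qv(u+p)-pu(v+q)\big]=\frac Mq\big[qu(v-p)-pv(u-q)\big].
\]
Because $v-p=-m(t-1)$ and $u-q=M(t-1)$, it follows that
\[
P-\rho^2S=-mM(t-1)^2(u+\eta v)\le0.
\]

\emph{Case $\omega<m$.} Here $r=\sigma$. Let $\eta=(m-\omega)/(m\sigma)$, so that $\kappa/\eta=(1+\rho)\sigma/(\sigma-\rho)>1$. The bracket in \eqref{idsigma} is affine in $t$, has slope $M-\eta m>0$, and vanishes at $t=\omega/m$. It is therefore nonpositive on $J$.

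\emph{Case $\omega>M$.} Again $r=\sigma$. Let $\eta=M\sigma/(\omega-M)$, so that $\eta/\kappa=(1-\rho)\sigma/(\sigma-\rho)>1$. The bracket in \eqref{idsigma} now has negative slope and vanishes at $t=\omega/M$, so it is nonpositive on $J$.

In each case Lemma~\ref{lem:reduce} gives
\begin{equation}\label{contract}
V_{k+1}^\eta\le r^2V_k^\eta,
\end{equation}
and in each case $\max\{\eta/\kappa,\kappa/\eta\}\le(\rho+\sigma)/|\rho-\sigma|$. The function $L_\eta(\lambda)/\lambda$ is monotone on $[m,M]$, with end values $1/m$ and $\eta/M$, whose ratio is $\eta/\kappa$. Since $\|g_k\|_{A^{2\ell-1}}^2=\sum_iy_{k,i}^2/\lambda_i$, the quotient $\|g_k\|_{A^{2\ell-1}}^2/V_k^\eta$ always lies between these end values. Thus \eqref{contract} yields
\begin{equation}\label{firstC}
\|g_k\|_{A^{2\ell-1}}^2\le\frac{\rho+\sigma}{|\rho-\sigma|}\,\max\{\rho,\sigma\}^{2k}\,\|g_0\|_{A^{2\ell-1}}^2 .
\end{equation}

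Now let $\rho$ and $\sigma$ be arbitrary, let $k\ge1$, and put $\rho'=r(1+\frac1{2k})$, so that $(\rho')^{2k}\le er^{2k}$. The derivation of \eqref{firstC} used only that the spectrum is contained in $[1-\rho,1+\rho]$. If $\rho'<1$, it may therefore be applied with $\rho'$ in place of $\rho$, and $(\rho'+\sigma)/(\rho'-\sigma)\le4k+1$. If $\rho'\ge1$ then $er^{2k}\ge1$, and it suffices to note that, by \eqref{mean}, step $j$ decreases $\|g_j\|^2_{A^{2\ell-1}}$ by $(2-\omega)t_j\|y_j\|_2^2\ge0$. This proves \eqref{normbound}.

For \eqref{attained}, if $\sigma\ge\rho$ take $g_0$ to be an eigenvector, so that $g_k=(1-\omega)^kg_0$. If $\sigma<\rho$, take $y_0=\sqrt{\omega-m}\,e_1+\sqrt{M-\omega}\,e_n$. Its Rayleigh quotient is $\omega$, so $t_0=1$ and the two coordinates are multiplied by $-\rho$ and $\rho$. The Rayleigh quotient is unchanged, and so the same happens at every step.
\end{proof}

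The same bound holds for $\|x_k-x^*\|_{A^{2\ell+1}}^2$, which equals $\|g_k\|_{A^{2\ell-1}}^2$. When $\omega=1$, one has $C_k=1$ and the Kantorovich bound is recovered. When $\omega\ne1$, one has $r^2<c(\omega)$, although \eqref{old1} remains the better estimate for small $k$. For example, if $\omega=0.95$ and $\kappa\ge100$ then $C_k<1.11$: in the worst case, relaxation costs a single factor of $1.11$ over the entire run.

\subsection{Convergence of the function values}

When $\ell>0$, the norm in Theorem~\ref{thm:norm} gives more weight to large eigenvalues than $f$ does. Coordinates that hardly contribute to $f$ can then keep the steps short. This section first exhibits the effect, and then determines how long it can last.

\subsubsection{A counterexample}\label{sec:counter}

Apply MG without relaxation ($\ell=1/2$, $\omega=1$) with $A={\rm diag}(1000,500,1)$ and $g_0=(1,1,2)^T$. Then $F_0=4.003$, $t_0=1504/1250004<0.0013$, and $g_1=(-0.2032,0.3984,1.9976)^T$ to four decimal places. Hence $g_1^TAg_1<125$ and $g_1^TA^2g_1>80000$, so that $t_1<0.0016$. Keeping only the last term in \eqref{F} gives
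\[
\frac{f(x_2)-f^*}{f(x_0)-f^*}\ge\frac{4(1-0.0029)^2}{4.003}>0.993>e^{-0.008}\ge\rho^4 .
\]
The Kantorovich bound therefore fails over two steps.

\subsubsection{Linear convergence of the function values}\label{sec:fvals}

Define
\begin{equation}\label{domega}
d_\omega:=\max\left\{\frac12,\;\frac{2-\omega}{2\ln(1/|1-\omega|)}\right\}\quad(\omega\ne1),\qquad d_1:=\frac12 .
\end{equation}
In particular $d_\omega=1/2$ for all $\omega\in[3/4,2)$. The main result of this work follows. Its proof uses Lemmas~\ref{lem:trunc} and~\ref{lem:exp} from Appendix~\ref{app:lemmas}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A1} hold, fix $\ell\ge0$ and $\omega\in(0,2)$, and let the iterates be given by Definition~\ref{def}. The following hold for all $x_0$ and $k\ge0$.
\begin{enumerate}
\item Rate I:
\[
f(x_{k+1})-f^*\le\max\{(1-\omega/\kappa)^2,\,c(\omega)\}\,(f(x_k)-f^*).
\]
\item Rate II:
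\[
f(x_k)-f^*\le\kappa^{2\ell}C_k\,r^{2k}\,(f(x_0)-f^*).
\]
\item Rate III: for each $d>d_\omega$ there are $\kappa_0$ and $B$, depending only on $\omega$ and $d$, such that if $\kappa\ge\kappa_0$ then
\begin{equation}\label{delay}
f(x_k)-f^*\le\left(\frac{\kappa-1}{\kappa+1}\right)^{2(k-D)}(f(x_0)-f^*)
\end{equation}
with $D=d\,\ell\ln\kappa+B$. For $\omega\in[3/4,1]$, one may take $d=0.6$, $\kappa_0=100$ and $B=13$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Rate I.} Let $\hat t=\omega\|g_k\|_2^2/\|g_k\|_A^2$ be the relaxed SD step at $x_k$. By \eqref{mean} and Lemma~\ref{lem:trunc} with $a=M$, $t_k\in[\omega/M,\hat t\,]$. As $f(x_k-tg_k)$ is convex in $t$, it suffices to consider the two endpoints. The step $\omega/M$ multiplies each coordinate of $g_k$ by a number in $[1-\omega,1-\omega/\kappa]$, and $\sigma^2\le c(\omega)$. The step $\hat t$ multiplies $F_k$ by at most $c(\omega)$, by \eqref{old1} with $\ell=0$.

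\emph{Rate II.} Combine \eqref{normbound} with $m^{2\ell}F_k\le\|g_k\|_{A^{2\ell-1}}^2\le M^{2\ell}F_k$.

\emph{Rate III.} Suppose that $\sigma<\rho$, and that $d\ge1/2$ and $T\ge1$ satisfy
\begin{gather}
\sigma\le\rho\,e^{(\omega/M-1)/d},\qquad \eta:=\frac{(Md-\rho)(\omega-m)}{(md+\rho)(M-\omega)}\in[1/\kappa,\kappa],\label{H1}\\
\kappa\ge10T/\beta,\qquad (2-\omega)\rho t\ge2+2d\ln(2t/\rho)\quad\text{for all }t\ge T.\label{H2}
\end{gather}
In three steps we show that \eqref{delay} holds with
\begin{equation}\label{explicitD}
D=1+\frac{2T}\beta+\frac d2\ln Z,\qquad Z:=\frac{4\kappa^{2\ell}\max\{\eta,1/\eta\}}{\beta}.
\end{equation}
The parameters are chosen in a fourth step. Note that $Tm\le\beta/5$. Put
\[
a=\frac2T-m,\qquad G_j=\sum_{\lambda_i\le a}\frac{g_{j,i}^2}{\lambda_i},\qquad V_j=V_j^\eta,\qquad\theta=\frac{md}\rho .
\]

\emph{Step 1: a potential function.} We claim that, for all $j$,
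\begin{equation}\label{potential}
G_{j+1}V_{j+1}^\theta\le\rho^{2(1+\theta)}\,G_jV_j^\theta,
\end{equation}
where the superscript $\theta$ denotes a power. Write $t=t_j$. If $t\le T$, then every $\lambda\in[m,a]$ has $t(\lambda+m)\le2$, so
\[
|1-t\lambda|\le1-tm=\rho\big(1-m(t-1)/\rho\big)\le\rho\,e^{-m(t-1)/\rho}.
\]
Hence $G_{j+1}\le\rho^2e^{-2m(t-1)/\rho}G_j$. Lemma~\ref{lem:exp} gives $V_{j+1}^\theta\le\rho^{2\theta}e^{2m(t-1)/\rho}V_j^\theta$, and the product of these two inequalities is \eqref{potential}.

If $t>T$, then $|1-t\lambda_i|\le2t$ for all $i$, so $V_{j+1}\le4t^2V_j$. Lemma~\ref{lem:trunc} gives $G_{j+1}\le(1-(2-\omega)mt)G_j\le e^{-(2-\omega)mt}G_j$. Multiplying the second condition in \eqref{H2} by $m/\rho$ and using \eqref{logrho} shows that
\[
(2-\omega)mt\ge2\ln(1/\rho)+2\theta\ln(2t/\rho),
\]
and \eqref{potential} follows again.

\emph{Step 2: slow iterations.} Call $j$ \emph{slow} if $F_{j+1}>\rho^2F_j$. For such $j$, Lemma~\ref{lem:trunc} (applied to the whole spectrum) and $t_j\ge\omega/M$ give $\beta\|g_j\|_2^2/M\le F_j-F_{j+1}<mMF_j$. Therefore
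\begin{equation}\label{slow1}
\|g_j\|_2^2\le4mF_j/\beta .
\end{equation}
Every $\lambda_i>a$ satisfies $T(\lambda_i+m)/2>1$, and so
\[
F_j-G_j\le\frac T2\big(\|g_j\|_2^2+mF_j\big)\le\frac{5Tm}{2\beta}F_j .
\]
The last coefficient is at most $1/2$, and $1-s\ge e^{-8s/5}$ for $s\in[0,1/2]$. By \eqref{logrho},
\begin{equation}\label{slow2}
G_j\ge e^{-4Tm/\beta}F_j\ge\rho^{4T/\beta}F_j .
\end{equation}

\emph{Step 3: combining the estimates.} If none of $0,\dots,k-1$ is slow, then $F_k\le\rho^{2k}F_0$. Otherwise let $j_0\le j_1$ be the first and last slow indices among them. Since $F_j$ is nonincreasing,
\begin{equation}\label{ends}
F_{j_0}\le\rho^{2j_0}F_0,\qquad F_k\le\rho^{2(k-j_1-1)}F_{j_1}.
\end{equation}
From the definition of $V_j$ and \eqref{slow1},
\[
V_{j_0}\le\frac{4mM^{2\ell}}{\beta\min\{1,\eta\}}F_{j_0},\qquad V_{j_1}\ge\frac{m^{2\ell+1}}{\max\{1,\eta\}}G_{j_1}.
\]
Iterate \eqref{potential} from $j_0$ to $j_1$, and insert these bounds and $G_{j_0}\le F_{j_0}$. This gives
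\[
G_{j_1}\le\rho^{2(j_1-j_0)}Z^{\theta/(1+\theta)}F_{j_0}.
\]
Because $d\ge1/2$ and $\rho+m/2=M/2$,
\[
\frac\theta{1+\theta}=\frac{md}{\rho+md}\le\frac{2d}\kappa\overset{\eqref{logrho}}{\le}d\ln(1/\rho).
\]
As $Z\ge1$, it follows that $Z^{\theta/(1+\theta)}\le\rho^{-d\ln Z}$. Together with \eqref{ends}, and \eqref{slow2} at $j_1$, this proves \eqref{delay} with the value \eqref{explicitD}.

\emph{Step 4: the parameters.} Fix $d>d_\omega$. As $\kappa\to\infty$, one has $\rho\to1>\sigma$,
\[
\rho\,e^{(\omega/M-1)/d}\to e^{-(2-\omega)/(2d)}>\sigma,\qquad\text{and}\qquad\eta\to\frac{(2d-1)\omega}{2-\omega}\in(0,\infty).
\]
Choose $T\ge1$ so that $(2-\omega)t/2\ge2+2d\ln(4t)$ for $t\ge T$. Then \eqref{H1} and \eqref{H2} hold for all large $\kappa$, and \eqref{explicitD} equals $d\ell\ln\kappa$ plus a bounded term. None of these choices involves $\ell$.

Finally, let $\omega\in[3/4,1]$ and $\kappa\ge100$, and take $d=0.6$ and $T=5$. Then $\rho\ge0.98$, $\beta\ge15/16$, and $\sigma\le1/4<0.98e^{-0.625/0.6}$. Also,
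\[
\eta=\frac{0.6-0.4\rho}{0.6+0.4\rho}\cdot\frac{\omega-m}{M-\omega}\in\Big[0.2\cdot\frac{0.73}{1.25},\,1\Big]\subset[1/9,1],
\]
so \eqref{H1} holds. The function $0.98t-2-1.2\ln(2t/0.98)$ exceeds $0.1$ at $t=5$ and increases thereafter, and $10T/\beta<54$, so \eqref{H2} holds. Hence $D-0.6\,\ell\ln\kappa\le1+32/3+0.3\ln38.4<13$.
\end{proof}

Both entries of the maximum in Rate~I are strictly smaller than the factor $1-\beta/\kappa$ in \eqref{old2}. Rate~III removes the trade-off between the two bounds in \eqref{old2}. It has the rate of unrelaxed SD, and its constant $\rho^{-2D}\le e^{4D/(\kappa-1)}$ tends to $1$ as $\kappa\to\infty$.

\subsubsection{Sharpness}

The rate $r^2$ in Rate~II cannot be lowered, by \eqref{attained}. The factor in Rate~I is the smallest one step factor that is valid for all $\ell\geq0$. Indeed, $\ell=0$ and $g_0=e_1+e_n$ give $F_1=c(\omega)F_0$, while $g_0=\delta e_1+e_n$ gives $F_1/F_0\to(1-\omega/\kappa)^2$ on letting $\ell\to\infty$ and then $\delta\to0$. The next result shows that the constant $d_\omega$ in Rate~III is also exact.

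\begin{theorem}\label{thm:sharp}
Fix $\ell>0$ and $\omega\in(0,2)$. Let $D^*(\kappa)$ be the infimum of those $D$ for which \eqref{delay} holds for all $k$, all problems \eqref{f} with condition number $\kappa$, and all $x_0$. Then
\[
\lim_{\kappa\to\infty}\frac{D^*(\kappa)}{\ln\kappa}=d_\omega\,\ell .
\]
Moreover, for each $s\ge1$ and all sufficiently large $\kappa$, there is an instance with $n=3$ for which $f(x_s)-f^*>\rho^{2s}(f(x_0)-f^*)$.
\end{theorem}
\begin{proof}
Rate~III gives the upper bound. The lower bound uses one construction for each entry of the maximum in \eqref{domega}. In both, $y_{0,n}^2=z_0:=\kappa^{-2\ell}\ln\kappa$, the other coordinates of $y_0$ are bounded, and the other eigenvalues stay away from zero as $\kappa\to\infty$. The last term of $F_0=\sum_i\lambda_i^{-2\ell-1}y_{0,i}^2$ then has order $\kappa\ln\kappa$, so it is a fraction $1-O(1/(\kappa\ln\kappa))=\rho^{o(1)}$ of $F_0$. If $t_j\le\bar t<1$ for all $j<k$, then $1-t_jm\ge(1-m)^{\bar t}=\rho^{\bar t}$, and so
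\begin{equation}\label{lower}
F_k\ge\rho^{2\bar tk+o(1)}F_0\qquad\text{and}\qquad D^*(\kappa)\ge(1-\bar t\,)k-o(1),
\end{equation}
where the $o(1)$ terms do not depend on $k$.

\emph{Three eigenvalues.} Fix $a\in(0,1)$ small enough that $2a<\omega(1+a)<2$, and let
\[
A={\rm diag}(M,aM,m),\qquad w=\frac{\omega(1+a)-2a}{2-\omega(1+a)}>0,\qquad\Lambda=\Big(\frac{1+a}{1-a}\Big)^2 .
\]
Let the squared coordinates of $y_j$ be proportional to $(w+\xi_j,1,z_j)$, with equality for $j=0$. Then
\begin{gather*}
Mt_j=\omega\,\frac{w+\xi_j+1+z_j}{w+\xi_j+a+z_j/\kappa},\\
w+\xi_{j+1}=(w+\xi_j)\Big(\frac{1-Mt_j}{1-aMt_j}\Big)^2,\qquad
\frac{z_{j+1}}{z_j}=\Big(\frac{1-Mt_j/\kappa}{1-aMt_j}\Big)^2 .
\end{gather*}
These expressions, and $M=2/(1+1/\kappa)$, are smooth in $(\xi_j,z_j,1/\kappa)$ near the origin. When $z_j=0$, the value $\xi_{j+1}$ does not depend on $\kappa$. When also $\xi_j=0$, one has $Mt_j=2/(1+a)$ and $\xi_{j+1}=0$. By Taylor's theorem there are $\chi\in\R$ and $\Gamma>0$, depending only on $a$ and $\omega$, such that for all small $\zeta>0$ the conditions $|\xi_j|,z_j,1/\kappa\le\zeta$ imply
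\begin{equation}\label{taylor}
t_j\le\bar t:=\frac1{1+a}+\Gamma\zeta<1,\qquad\Big|\frac{z_{j+1}}{z_j}-\Lambda\Big|\le\Gamma\zeta,\qquad|\xi_{j+1}-\chi\xi_j|\le\Gamma(\xi_j^2+z_j).
\end{equation}
Fix a small $\zeta$, let $\kappa$ be large, and let $K$ be the largest integer with $z_0(\Lambda+\Gamma\zeta)^K\le\zeta^2$. We claim that $\xi_0$ can be chosen so that $|\xi_j|\le\zeta$ for all $j\le K$. Observe that if this holds for the indices before some $j\le K$, then $z_j\le\zeta^2$ by \eqref{taylor}.

If $|\chi|\le1$, take $\xi_0=0$, with $\zeta$ so small that $(1+2\Gamma\zeta)^2\le\Lambda-\Gamma\zeta$. Then $|\xi_j|\le\sqrt{z_j}\le\zeta$ for $j\le K$ by induction, since
\[
|\xi_{j+1}|\le\sqrt{z_j}+2\Gamma z_j\le(1+2\Gamma\zeta)\sqrt{z_j}\le\sqrt{z_{j+1}}.
\]

If $|\chi|>1$, take $\zeta$ so small that $2\Gamma\zeta\le|\chi|-1$, and regard each $\xi_j$ as a function of $\xi_0$. Let $j<K$, and suppose that on a compact interval $I_j$ the functions $\xi_0,\dots,\xi_j$ take values in $[-\zeta,\zeta]$, and that $\xi_j(I_j)=[-\zeta,\zeta]$. This is true for $I_0=[-\zeta,\zeta]$. Then $\xi_{j+1}$ is continuous on $I_j$. At points where $\xi_j=\pm\zeta$, it is within $2\Gamma\zeta^2\le(|\chi|-1)\zeta$ of $\pm\chi\zeta$. Its image therefore contains $[-\zeta,\zeta]$, and some compact subinterval $I_{j+1}\subset I_j$ is mapped exactly onto $[-\zeta,\zeta]$. Any $\xi_0\in I_K$ proves the claim.

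Thus \eqref{lower} applies for every $k\le K=(2\ell+o(1))\ln\kappa/\ln(\Lambda+\Gamma\zeta)$. Taking $k=s$ proves the last assertion of the theorem. Taking $k=K$, and letting $\kappa\to\infty$ and then $\zeta\to0$, gives
\[
\liminf_{\kappa\to\infty}\frac{D^*(\kappa)}{\ln\kappa}\ge\frac{2\ell a}{(1+a)\ln\Lambda},
\]
and the right hand side tends to $\ell/2$ as $a\to0$.

\emph{Two eigenvalues.} Let $\omega\ne1$ and $A={\rm diag}(M,m)$, and let the squared coordinates of $y_j$ be proportional to $(1,z_j)$, with equality for $j=0$. Now $Mt_j=\omega(1+z_j)/(1+z_j/\kappa)$ and $z_{j+1}=z_j(1-mt_j)^2/(1-Mt_j)^2$. So there is a $\Gamma$, depending only on $\omega$, such that for small $\zeta$ the conditions $z_j,1/\kappa\le\zeta$ imply
\[
t_j\le\omega/2+\Gamma\zeta<1\qquad\text{and}\qquad z_{j+1}\le(\sigma^{-2}+\Gamma\zeta)z_j .
\]
By induction these conditions persist for at least $(2\ell+o(1))\ln\kappa/\ln(\sigma^{-2}+\Gamma\zeta)$ steps. Using \eqref{lower}, and letting $\kappa\to\infty$ and then $\zeta\to0$, gives $\liminf D^*(\kappa)/\ln\kappa\ge\ell(2-\omega)/(2\ln(1/\sigma))$.
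\end{proof}

For example, in the worst case the classical MG method lags behind the Kantorovich bound by $(\frac14+o(1))\ln\kappa$ iterations.

\subsection{Convergence in the 2-norm}

The preceding bounds transfer to the quantity most often used in stopping tests.

\begin{lemma}
Under the conditions of Theorem~\ref{thm:norm}, $\|g_k\|_2^2\le\kappa^{|2\ell-1|}C_kr^{2k}\|g_0\|_2^2$. Under the conditions of Rate~III, $\|g_k\|_2^2\le\kappa\,\rho^{2(k-D)}\|g_0\|_2^2$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{normbound}, because $A^{2\ell-1}$ has condition number $\kappa^{|2\ell-1|}$. The second follows from \eqref{delay} and $mF_k\le\|g_k\|_2^2\le MF_k$.
\end{proof}

\subsection{Iteration complexity results}

For $\epsilon\in(0,1)$, let $K^*(\epsilon)$ be the least $K$ such that $f(x_K)-f^*\le\epsilon(f(x_0)-f^*)$ for all problems with condition number $\kappa$ and all $x_0$.

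\begin{theorem}\label{thm:complexity}
For all $\ell\ge0$, $\omega\in(0,2)$ and $\kappa>1$, one has $K^*(\epsilon)\sim\ln(1/\epsilon)/(2\ln(1/r))$ as $\epsilon\to0$. Under the conditions of Rate~III, for every $\epsilon\in(0,1)$,
\begin{equation}\label{K}
\frac{\ln(1/\epsilon)}{2\ln(1/\rho)}\le K^*(\epsilon)\le\left\lceil\frac{\ln(1/\epsilon)}{2\ln(1/\rho)}+d\,\ell\ln\kappa+B\right\rceil .
\end{equation}
\end{theorem}
\begin{proof}
The trajectory in \eqref{attained} has $F_k=r^{2k}F_0$, which gives the lower bounds. The upper bounds follow on taking logarithms in Rate~II, where $C_k\le e(4k+1)$, and in Rate~III.
\end{proof}

By \eqref{logrho}, $\frac\kappa4\ln\frac1\epsilon+d\ell\ln\kappa+B$ iterations suffice. The corresponding count in \cite[Theorem~13]{MMT} is
\[
\min\left\{\frac\kappa\beta\ln\frac1\epsilon,\;\;\frac{(\kappa+1)^2}{4\kappa\beta}\Big(\ln\frac1\epsilon+2\ell\ln\kappa\Big)\right\}.
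\]
Table~\ref{tab} evaluates these formulae at the relaxation parameter recommended in \cite{MMT}.

\begin{table}[h]
\centering
\begin{tabular}{||l|c|c|c||}
\hline
 & $\ell=1/2$ & $\ell=1$ & $\ell=3$\\\hline
Upper bound in \cite{MMT} & 6361 & 8096 & 15035\\
Upper bound in \eqref{K} & 4621 & 4623 & 4631\\
Lower bound in \eqref{K} & 4606 & 4606 & 4606\\\hline
\end{tabular}
\caption{Bounds on $K^*(\epsilon)$ for $\kappa=1000$, $\omega=0.95$ and $\epsilon=10^{-8}$.}\label{tab}
\end{table}

\section{Conclusion}

Every Relaxed $\ell$-MGD method has worst case rate $\max\{\rho^2,(1-\omega)^2\}$, whether or not its step sizes are chaotic. On ill-conditioned problems, the choice of $\ell$ and $\omega$ affects the worst case function values only through a delay of $(d_\omega\ell+o(1))\ln\kappa$ iterations. This agrees with the observation in \cite{MMT} that the members of the family perform alike. For $\ell>0$ the delay is unbounded in $\kappa$, and no bound of Kantorovich type holds over a fixed number of steps.

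\paragraph{Future work.} The constants $\kappa_0$ and $B$ have not been optimized, and they grow as $\omega$ approaches $0$ or $2$. The factor $e(4k+1)$ at the threshold $\sigma=\rho$ is not claimed to be sharp. Finally, these are worst case results, and they do not explain the speed-up that under-relaxation produces from typical initial points.

\begin{thebibliography}{99}
\bibitem{Cauchy} A. Cauchy. M\'ethode g\'en\'erale pour la r\'esolution des syst\`emes d'\'equations simultan\'ees. \emph{C. R. Acad. Sci. Paris}, 25:536--538, 1847.
\bibitem{KK} M. A. Krasnosel'skii and S. G. Krein. An iteration process with minimal residuals. \emph{Mat. Sbornik}, 31:315--334, 1952.
\bibitem{Kantorovich} L. V. Kantorovich. Functional analysis and applied mathematics. \emph{Uspekhi Mat. Nauk}, 3(6):89--185, 1948.
\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
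\bibitem{PWZ06} L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\R^d$ and Hilbert spaces. \emph{Math. Program.}, 107:409--438, 2006.
\bibitem{RS} M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy-Barzilai-Borwein method. \emph{Comput. Optim. Appl.}, 21:155--167, 2002.
\bibitem{PWZ00} L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. \emph{Dynamical Search}. Chapman \& Hall/CRC, 2000.
\bibitem{HPWZ08} R. Haycroft, L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. Optimal experimental design and quadratic optimization. \emph{Tatra Mt. Math. Publ.}, 39:115--123, 2008.
\bibitem{HPWZ09} R. Haycroft, L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. Studying convergence of gradient algorithms via optimal experimental design theory. In \emph{Optimal Design and Related Areas in Optimization and Statistics}. Springer, 2009.
\bibitem{DA} K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. \emph{J. Sci. Comput.}, 51:560--581, 2012.
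\bibitem{MMT} L. MacDonald, R. Murray and R. Tappenden. On a family of relaxed gradient descent methods for quadratic minimization. arXiv:2404.19255, 2024.
\bibitem{CKRS} J.-P. Chehab, G. Kemlin, M. Raydan and Y. Saad. Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145, 2026.
\bibitem{He} C. He, W. Gao, B. Jiang, M. Udell and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.
\end{thebibliography}

\appendix

\section{Comparison with earlier results}\label{app:compare}

The works \cite{PWZ00,HPWZ08,HPWZ09} study the limiting rate of relaxed SD through the renormalized iteration. In the regular regimes, $\omega<4\kappa/(\kappa+1)^2$ and $\omega\ge1$, no novelty is claimed for the limiting value of the rate. The contribution of Theorem~\ref{thm:norm} is the contraction \eqref{contract}, and with it an upper bound at that rate for every $k$, $n$, $x_0$ and $\omega$, including the chaotic range. The weights $\pi_i$ in Lemma~\ref{lem:reduce} are Akaike's \cite{Akaike}, and the chord argument is familiar from proofs of the Kantorovich inequality.

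The trajectory \eqref{attained} is not new either, being a fixed point of the renormalized iteration. He et al.\ \cite[Theorem~3.1]{He} use it to obtain the lower bound $\rho^{2k}$ for the scaled Polyak step $\gamma(f(x_k)-f^*)/\|g_k\|_2^2$. On \eqref{f}, that step is Definition~\ref{def} with $\ell=-1/2$ and $\omega=\gamma/2$. Theorem~\ref{thm:norm} therefore shows that their example has exactly the worst rate possible on quadratics. For the classical choice $\gamma=1$, and $\kappa>3$, it reads
\[
\|x_k-x^*\|_2^2\le\frac{3\kappa-1}{\kappa-3}\left(\frac{\kappa-1}{\kappa+1}\right)^{2k}\|x_0-x^*\|_2^2 .
\]

\section{Technical Lemmas for Section~\ref{sec:fvals}}\label{app:lemmas}

In both lemmas, Assumption~\ref{A1} holds and the iterates are given by Definition~\ref{def}. For $a=M$, the first lemma is the comparison with the SD step proved in \cite[Appendix~B]{MMT}.

\begin{lemma}\label{lem:trunc}
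Let $\ell\ge0$ and $a>0$, and put $G_k=\sum_{\lambda_i\le a}g_{k,i}^2/\lambda_i$. Then
\[
\sum_{\lambda_i\le a}(t_k\lambda_i-\omega)g_{k,i}^2\le0\qquad\text{and}\qquad G_k-G_{k+1}\ge(2-\omega)t_k\sum_{\lambda_i\le a}g_{k,i}^2 .
\]
\end{lemma}
\begin{proof}
Let $\phi(\lambda)=\lambda^{-2\ell}$ for $0<\lambda\le a$, and $\phi(\lambda)=0$ for $\lambda>a$. As $\phi$ is nonincreasing, $(\phi(\lambda_i)-\phi(\omega/t_k))(t_k\lambda_i-\omega)\le0$ for every $i$. Multiplying by $y_{k,i}^2$, summing, and using \eqref{mean} gives the first inequality. The second then follows from $G_k-G_{k+1}=t_k\sum_{\lambda_i\le a}(2-t_k\lambda_i)g_{k,i}^2$.
\end{proof}

The second lemma shows that each step with $t_k<1$ forces an additional decrease in $V_k^\eta$.

\begin{lemma}\label{lem:exp}
Let $\sigma<\rho$ and $d\ge1/2$, and suppose that \eqref{H1} holds. Then, with $\eta$ as in \eqref{H1},
\[
V_{k+1}^\eta\le\rho^2e^{2(t_k-1)/d}\,V_k^\eta .
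\]
\end{lemma}
\begin{proof}
Let $R(t)=\rho^2e^{2(t-1)/d}$. By \eqref{H1}, $R(t)\ge R(\omega/M)\ge\sigma^2$ on $J$. By Lemma~\ref{lem:reduce}, it remains to show that $h:=RS-P$ is nonnegative on $J$.

Since $m<\omega<M$, the point $1$ is interior to $J$. From \eqref{idrho}, $h(1)=0$ and
\begin{align*}
h'(1)&=\frac{2\rho^2}d\big[\eta(M-\omega)+\omega-m\big]-2\rho\big[M(\omega-m)-\eta m(M-\omega)\big]\\
&=\frac{2\rho}d\big[\eta(md+\rho)(M-\omega)-(Md-\rho)(\omega-m)\big]=0 .
\end{align*}
Because $\eta\in[1/\kappa,\kappa]$, the affine function $S$ has $S'=\eta M-m\ge0$, and the cubic $P$ has $P'''=6mM(\eta m-M)\le0$. Hence $h'''=R'''S+3R''S'-P'''\ge0$ on $J$. Taylor's formula gives
\[
h(t)=(t-1)^2\int_0^1(1-s)\,h''(1+s(t-1))\,ds,
\]
and the integral is nondecreasing in $t\in J$. At the left endpoint $t=\omega/M<1$ one has $u=0$, so $P=\sigma^2S$ and $h=(R-\sigma^2)S\ge0$. The integral is therefore nonnegative there, and hence on all of $J$.
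\end{proof}

\end{document}
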